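\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\PP{\mathsf P}
\def\EE{\mathsf E}
\def\cF{\mathcal F}
\def\dbS{\mathbb S}
\def\vu{\overline v}
\def\vl{\underline v}

\begin{document}

\title{Minimax Sequential Testing for Poisson and L\'evy Processes\\ With and Without a Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test two simple hypotheses about a continuously observed process, minimizing the expected observation time plus the expected cost of a wrong decision under the worst prior. For a Poisson process, Mei and Wang found a saddle point when a certain constant $\gamma^*$ is negative. We show that $\gamma^*\le0$ is necessary and sufficient, and that this condition fails on an open set of parameters. There the problem has a duality gap, but we still determine all minimax stopping times: they are likelihood ratio rules with a deadline for the first arrival. We also treat any two locally equivalent L\'evy laws and characterize when a saddle point exists. With finite activity the minimax value is always attained. With infinite activity there is never a duality gap, but the value need not be attained.
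\end{abstract}

\paragraph{MSC codes} Primary: 60G40, 62C20. Secondary: 62L10, 60G51.

\section{Introduction}

A process $X$ is observed in real time and has one of two known laws. Observation costs one unit per unit of time, and the two kinds of wrong decision cost $a$ and $b$. When a prior is given, the best rule is a sequential probability ratio test. In continuous time this goes back to Dvoretzky, Kiefer and Wolfowitz \cite{DKW}; see also \cite{IS}. The Bayesian problem was solved explicitly for Poisson processes by Peskir and Shiryaev \cite{PS00}. Compound Poisson processes are treated in \cite{DS}, and other L\'evy processes in \cite{BM13,BM15}.\smallskip

When no prior is given, one looks for a stopping time that performs best against the worst prior. Ernst and Mei \cite{EM} studied this problem for diffusions. A different minimax problem, in which the laws themselves are uncertain, is treated in discrete time in \cite{FZP}. The closest work to ours is that of Mei and Wang \cite{MW} on a Poisson process with intensity $\lambda_0$ or $\lambda_1>\lambda_0$. In the nontrivial case $\lambda_1-\lambda_0>1/a+1/b$, their Theorem 4.1 describes least favorable distributions as zeros of a function, and shows that one exists if $\gamma^*<0$. The constant $\gamma^*$ is defined through two differential-difference equations. That theorem does not say whether the condition can fail, what the solution is if it does, or whether the solution is unique. Compound Poisson and L\'evy processes are proposed in \cite{MW} for future study.\smallskip

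We settle these questions. First, we give a formula for $\gamma^*$ and show that a saddle point exists exactly when $\gamma^*\le0$. For example, there is none when $a=b$ and $2<b(\lambda_1-\lambda_0)<4$. Second, we find all minimax stopping times of the Poisson problem for all parameters (Theorem \ref{thm:poisson}). When $\gamma^*>0$, the minimax value is strictly larger than every Bayes value. Third, we treat all locally equivalent pairs of L\'evy laws (Theorem \ref{thm:levy}). A saddle point exists for all costs if and only if the log-likelihood ratio does not begin by moving strictly to one side of zero. In the absence of a saddle point, finite activity leads to a duality gap, and infinite activity leads to non-attainment.\smallskip

Several of our tools are classical. The link between minimax rules and Bayes rules with constant risk is Wald's \cite{Wald}. The removal of randomization by Lyapunov's convexity theorem is due to Dvoretzky, Wald and Wolfowitz \cite{DWW}. Decomposing a stopping time at the first jump is standard, and is used for the Bayesian problem in \cite{DS}. The failure of smooth fit at the upper Poisson boundary was found in \cite{PS00}, and limits of exit times as the prior varies are used in \cite{MW}. The new point is that the worst prior may lie exactly on a boundary without smooth fit. One would then like to toss a coin before observing anything, which a stopping time cannot do. We determine the best substitute for that coin.\smallskip

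Section \ref{sec:for} formulates the problem, and Section \ref{sec:aux} prepares the facts on Bayes tests. The main results are derived in Section \ref{sec:main}. Section \ref{sec:ill} exhibits a minimax rule that is not a sequential probability ratio test, and Section \ref{sec:num} computes a duality gap. Section \ref{sec:con} concludes.

\section{Formulation}\label{sec:for}

1. Let $X$ be the canonical c\`adl\`ag process in $\mathbb R^n$. Under hypothesis $H_i$ it is a L\'evy process with law $\PP_i$, $i=0,1$. We assume that $\PP_0\ne\PP_1$ and that the two laws are equivalent on bounded time intervals. Let $(\cF_t)$ be the right-continuous natural filtration, augmented by the sets that are null for both laws. Then $\cF_0$ is trivial. ``Almost surely'' refers to both laws.

The likelihood ratio is $L_t=e^{Z_t}$, where $Z$ is a nonzero L\'evy process in this filtration under either law \cite[\S33]{Sato}. Let $\dbS$ be the set of stopping times with finite mean under both laws; all others have infinite cost. For $\sigma\in\dbS$ the laws are equivalent on $\cF_\sigma$, with density $L_\sigma$.

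A L\'evy process has \emph{finite activity} if it is a compound Poisson process plus a linear drift, and \emph{infinite activity} otherwise. The term ``compound Poisson'' on its own excludes a drift. A process of infinite activity has an atomless law at every positive time \cite[Theorem 27.4]{Sato}. If $X$ has finite activity under one law, it does under both, with the same drift and equivalent L\'evy measures $\nu_0,\nu_1$. In that case
\begin{equation}\label{eq:L}
L_t=e^{-\Delta t}\prod_{s\le t:\,X_s\ne X_{s-}}\rho(X_s-X_{s-}),\qquad
\rho=\frac{d\nu_1}{d\nu_0},\quad \lambda_i=\nu_i(\mathbb R^n)>0,\quad \Delta=\lambda_1-\lambda_0 .
\end{equation}
In the \emph{Poisson case}, $X$ is a Poisson process, $\Delta>0$, and $\rho=\lambda_1/\lambda_0$ is constant.\smallskip

2. A \emph{test} is a pair $\delta=(\tau,d)$, where $\tau\in\dbS$ and $d\in[0,1]$ is $\cF_\tau$-measurable. We read $d$ as the probability of accepting $H_1$. For fixed $a,b>0$, put
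\[
R_0(\delta)=\EE_0[\tau+bd],\qquad R_1(\delta)=\EE_1[\tau+a(1-d)],\qquad h(\delta)=R_1(\delta)-R_0(\delta).
\]
A test with $h(\delta)=0$ is an \emph{equalizer}. Let $\pi$ be the prior probability of $H_1$. Throughout, $\psi=\pi/(1-\pi)$ denotes the corresponding odds, and $\Psi_t=\psi L_t$. Put $J(\pi;\delta)=(1-\pi)R_0(\delta)+\pi R_1(\delta)$ and $g(\varphi)=(a\varphi)\wedge b$. A change of measure gives, for $0<\pi<1$,
\[
\bar J(\pi;\tau):=\min_dJ(\pi;(\tau,d))=\frac1{1+\psi}\,\EE_0\Big[\int_0^\tau(1+\Psi_t)\,dt+g(\Psi_\tau)\Big].
\]
This is the functional of \cite{MW}. We use the Bayes value in two forms,
\[
V(\pi)=\inf_\delta J(\pi;\delta),\qquad w(\psi)=\inf_\delta\,[R_0(\delta)+\psi R_1(\delta)]=(1+\psi)V(\pi).
\]
Both are concave and continuous, and $w$ is nondecreasing with $0\le w\le g$. A test attaining the infimum is \emph{Bayes} at $\pi$ (or at $\psi$).\smallskip

3. The upper and lower values are
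\[
\vu=\inf_{\tau\in\dbS}\sup_{0<\pi<1}\bar J(\pi;\tau)\ \ge\ \vl=\max_\pi V(\pi).
\]

\noindent\textbf{Problem MinimaxST.} Find $\vu$ and the stopping times that attain it.\medskip

Such stopping times are called \emph{minimax}. A pair $(\pi^*,\tau^*)\in(0,1)\times\dbS$ is a \emph{saddle point} if
\[
\bar J(\pi;\tau^*)\le\bar J(\pi^*;\tau^*)\le\bar J(\pi^*;\tau)\quad\text{for all }\pi,\tau,
\]
and $\pi^*$ is then a \emph{least favorable distribution}. Equivalently, $\vu=\vl$, $\tau^*$ is minimax and $\pi^*$ maximizes $V$.\smallskip

4. For fixed $\tau$, the set of pairs $(R_0,R_1)$ obtained by varying $d$ is convex. It is also compact, because the decisions form a weak$^*$ compact subset of $L^\infty(\cF_\tau,\PP_0)$. The finite-dimensional minimax theorem therefore gives
\begin{equation}\label{eq:maxrisk}
\sup_\pi\bar J(\pi;\tau)=\min_d\max_{i=0,1}R_i(\tau,d).
\end{equation}
Thus $\vu=\inf_\delta\max_iR_i(\delta)$, and we call a test minimax if it attains this infimum. It also follows from \eqref{eq:maxrisk} that \emph{$(\pi,\tau)$ is a saddle point if and only if some test $(\tau,d)$ is an equalizer and is Bayes at $\pi$.}

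\section{Sequential testing and some auxiliary results}\label{sec:aux}

For a test $(\tau,d)$ and a stopping time $\sigma\le\tau$, define the remaining risks
\[
r_0^\sigma=\EE_0[\tau-\sigma+bd\mid\cF_\sigma],\qquad r_1^\sigma=\EE_1[\tau-\sigma+a(1-d)\mid\cF_\sigma].
\]
Given $\cF_\sigma$, the rest of the test is a test for $X_{\sigma+\cdot}-X_\sigma$. By the strong Markov property, almost surely
\begin{equation}\label{eq:cond}
r_0^\sigma+\varphi r_1^\sigma\ge w(\varphi)\quad\text{for all }\varphi\ge0.
\end{equation}
For stopping times $\sigma\le\sigma'\le\tau$, a change of measure gives
\begin{equation}\label{eq:tower}
r_0^\sigma+\Psi_\sigma r_1^\sigma=\EE_0\Big[\int_\sigma^{\sigma'}(1+\Psi_t)\,dt+r_0^{\sigma'}+\Psi_{\sigma'}r_1^{\sigma'}\,\Big|\,\cF_\sigma\Big].
\end{equation}

The next theorem is classical (compare \cite{DKW,IS,PS00}). We include a proof that needs no moment assumptions.

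\begin{theorem}\label{thm:bayes}
There are $0<\alpha\le\beta<\infty$ such that $w(\varphi)=a\varphi$ exactly on $[0,\alpha]$ and $w(\varphi)=b$ exactly on $[\beta,\infty)$. Either $\alpha=\beta=b/a$ or $\alpha<b/a<\beta$. The stopping time
\[
\tau^*(\psi)=\inf\{t\ge0:\Psi_t\notin(\alpha,\beta)\},
\]
with the decision $I(\Psi_{\tau^*(\psi)}>b/a)$, is Bayes at $\psi$.
\end{theorem}

\begin{proof}
Concavity and monotonicity of $w$ give the first two assertions, except that $\alpha=0$ and $\beta=\infty$ are not yet excluded.

Under $(1-\pi)\PP_0+\pi\PP_1$, the cost $\bar J(\pi;\tau)$ is the mean of $Y_\tau$, where $Y_t=t+g(\Psi_t)/(1+\Psi_t)$. The process $Y$ is right-continuous, quasi-left-continuous and bounded on bounded intervals. Hence the problem with horizon $k$ is solved by the first time $\tau_k$ at which $Y$ meets its Snell envelope \cite[Theorem 2.2]{PS06}. The $\tau_k$ increase and have means at most $Y_0$, so their limit $\tau_\infty$ lies in $\dbS$. For any $\tau\in\dbS$ we have $\EE Y_{\tau_\infty}=\lim\EE Y_{\tau_k}\le\lim\EE Y_{\tau\wedge k}=\EE Y_\tau$. So $\tau_\infty$ is optimal.

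The set $\{w<g\}$ is a countable union of sets on each of which a single test does better than stopping. Optimality thus forces $\Psi_{\tau_\infty}\notin(\alpha,\beta)$, and so $\tau^*(\psi)\le\tau_\infty$. By \eqref{eq:cond} and \eqref{eq:tower}, $\tau^*(\psi)$ costs no more than $\tau_\infty$.

If $\alpha=0$ and $\psi<\beta$, the maximal inequality for $L$ gives $\PP_0(\tau^*(\psi)=\infty)\ge1-\psi/\beta>0$, which is impossible. So $\alpha>0$, and symmetrically $\beta<\infty$.
\end{proof}

We write $A=\alpha/(1+\alpha)$ and $B=\beta/(1+\beta)$. In the Poisson case, $\alpha<\beta$ if and only if $\Delta>1/a+1/b$ \cite[Theorem 2.1]{PS00}.

To prove that no saddle point exists, we must control every Bayes test. Fix $\psi$. A test is \emph{Bayes from $\sigma$} on an event $C\in\cF_\sigma$ if $r_0^\sigma+\Psi_\sigma r_1^\sigma=w(\Psi_\sigma)$ on $C$.

\begin{lemma}\label{lem:all}
Let $(\tau,d)$ be Bayes from $\sigma$ on $C$. Then, on $C$, it is Bayes from every stopping time $\sigma'\in[\sigma,\tau]$. Moreover, almost surely on $C$,
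\[
\Psi_t\in[\alpha,\beta]\ \text{ for }\sigma\le t<\tau,\qquad \Psi_\tau\notin(\alpha,\beta),
\]
and $d=I(\Psi_\tau>b/a)$ unless $\Psi_\tau=b/a$.
\end{lemma}

\begin{proof}
Modify the test by switching at $\sigma'$ to the rule of Theorem \ref{thm:bayes}. In \eqref{eq:tower} this replaces $r_0^{\sigma'}+\Psi_{\sigma'}r_1^{\sigma'}$ by $w(\Psi_{\sigma'})$, which is no larger. By \eqref{eq:cond}, the conditional expectation cannot decrease on $C$. So the two quantities agree on $C$.

Taking $\sigma'=\tau$ gives $bd+a\Psi_\tau(1-d)=w(\Psi_\tau)$, which proves the claims about $\Psi_\tau$ and $d$. Next take $\sigma'=(t\vee\sigma)\wedge\tau$ with $t$ rational. On $C\cap\{\sigma\le t<\tau\}$, the line $r_0^{\sigma'}+\varphi r_1^{\sigma'}$ supports $w$ at $\Psi_t$, and both its coefficients are positive. This is impossible if $\Psi_t<\alpha$ or $\Psi_t>\beta$. Right-continuity extends the conclusion to all $t$.
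\end{proof}

Define the tests $\delta^\pm(\psi)=(\tau^\pm(\psi),d^\pm)$ by
\begin{align*}
\tau^-(\psi)&=\inf\{t\ge0:\Psi_t\notin(\alpha,\beta]\},& d^-&=I(\Psi_{\tau^-}>b/a),\\
\tau^+(\psi)&=\inf\{t\ge0:\Psi_t\notin[\alpha,\beta)\},& d^+&=I(\Psi_{\tau^+}\ge b/a).
\end{align*}
These times lie in $\dbS$, since a nonzero L\'evy process leaves a bounded interval in finite mean time.

\begin{proposition}\label{prop:pm}
For $0<\psi<\infty$, both tests $\delta^\pm(\psi)$ are Bayes at $\psi$, and
\[
R_1(\delta^\pm(\psi))=w'(\psi\pm),\qquad h(\delta^\pm(\psi))=(1+\psi)w'(\psi\pm)-w(\psi)=V'(\pi\pm).
\]
\end{proposition}

\begin{proof}
We treat $\delta^-$; the other case is symmetric. If $\psi\notin(\alpha,\beta]$, then $\tau^-=0$ and the claims are immediate. Otherwise let $\psi_k\in(\alpha,\psi)$ increase to $\psi$.

The times $U_k=\inf\{t:\psi_kL_t\ge\beta\}$ decrease to $U=\inf\{t:\psi L_t>\beta\}$. By quasi-left-continuity, the times $D_k=\inf\{t:\psi_kL_t\le\alpha\}$ increase to $D=\inf\{t:\psi L_t\le\alpha\}$. We have $U\wedge D=\tau^-<\infty$ and $U\ne D$. Hence $\tau^*(\psi_k)\to\tau^-$ and $I(U_k<D_k)\to d^-$ almost surely. The times $\tau^*(\psi_k)$ are dominated by the exit time of $Z$ from a fixed bounded interval, so the risks converge. Thus $\delta^-(\psi)$ is Bayes. The risk $R_1$ of the $k$th test is a supergradient of $w$ at $\psi_k$, and so it tends to $w'(\psi-)$. The formula for $h$ follows from $R_0+\psi R_1=w(\psi)$.
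\end{proof}

The next lemma is the purification argument of \cite{DWW} in the form we need.

\begin{lemma}\label{lem:mix}
Let $\delta',\delta''$ be tests and let $\sigma\le\tau'\wedge\tau''$ be a stopping time. Assume one of the following:

{\rm(1)} $X$ has infinite activity and $\sigma>0$ almost surely;

{\rm(2)} $X$ has finite activity, and $\tau'=\tau''=\sigma$ on $\{\sigma<\zeta\}$, where $\zeta$ is the first jump time of $X$.

\noindent Then for each $p\in[0,1]$ some test has the risks $pR_i(\delta')+(1-p)R_i(\delta'')$, $i=0,1$.
\end{lemma}

\begin{proof}
Let $C$ be the whole space in case (1), and let $C=\{\zeta\le\sigma\}$ in case (2). Then $\cF_\sigma$ has no $\PP_0$-atom inside $C$. Indeed, in case (1) a non-null set in $\cF_\sigma$ meets $\{\sigma>t\}$ in a non-null set for some $t>0$, and that intersection can be split using $X_t$. In case (2) it can be split using $\zeta$.

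Let $\ell_i',\ell_i''$ be the losses whose $\PP_i$-means are $R_i(\delta'),R_i(\delta'')$. The vector measure $\mu(E)=(\EE_i[\ell_i'-\ell_i'';E])_{i=0,1}$ is atomless on the $\cF_\sigma$-measurable subsets of $C$. By Lyapunov's theorem its range is convex, so $\mu(E)=p\mu(C)$ for some such $E$. Use $\delta'$ on $E$ and $\delta''$ on $C\setminus E$. Off $C$, stop at $\sigma$ with the decision $pd'+(1-p)d''$.
\end{proof}

We say that $Z$ \emph{starts downward} if almost surely $Z_t<0$ for all sufficiently small $t>0$, and that it \emph{starts upward} if $-Z$ starts downward. The underlying events belong to $\cF_0$, so it does not matter which law is used.

\begin{lemma}\label{lem:start}
If almost surely $Z_t\le0$ for all sufficiently small $t$, then $Z$ starts downward or is compound Poisson.
\end{lemma}

\begin{proof}
If $Z$ has finite activity, it is linear until its first jump, and the claim is clear. Otherwise let $0<s<t$. The variable $\sup_{[s,t]}Z$ is the sum of $Z_s$ and an independent variable, so its law is atomless. Almost surely it is nonzero for all rational $0<s<t$, and the claim follows.
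\end{proof}

\begin{lemma}\label{lem:large}
Fix $b$ and let $a\to\infty$. If tests $(\tau_a,d_a)$ have both risks at most $b$, then $\EE_0(1-d_a)\to0$ and $\EE_0\tau_a\to0$.
\end{lemma}

\begin{proof}
We have $\EE_0\tau_a\le b$ and $\EE_1(1-d_a)\le b/a$. Changing measure on $\{\tau_a\le t,\ L_t\ge\varepsilon\}$ gives
\[
\EE_0(1-d_a)\le b/t+\PP_0(L_t<\varepsilon)+b/(a\varepsilon).
\]
Let $a\to\infty$, then $\varepsilon\to0$, then $t\to\infty$. Finally, $R_0\le b$ means that $\EE_0\tau_a\le b\,\EE_0(1-d_a)$.
\end{proof}

\section{Minimax sequential testing}\label{sec:main}

We first work with general L\'evy laws. We will show that the only obstruction to a saddle point is the following condition:
\begin{equation}\label{N}\tag{N}
\alpha<\beta,\quad\text{and}\quad
\begin{cases}
Z\text{ starts downward and }V'(B-)>0,\quad\text{or}\\
Z\text{ starts upward and }V'(A+)<0.
\end{cases}
\end{equation}
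Exchanging the hypotheses exchanges the two alternatives.\smallskip

(1) \emph{If \eqref{N} fails, a saddle point exists.} If $\alpha=\beta$, the test $\tau=0$, $d=a/(a+b)$ is an equalizer and is Bayes at $\psi=b/a$. So let $\alpha<\beta$. All maximizers of $V$ lie in $[A,B]$.

Suppose that some maximizer $\pi$ lies in $(A,B)$. By Proposition \ref{prop:pm}, $h(\delta^-(\psi))\ge0\ge h(\delta^+(\psi))$. Lemma \ref{lem:mix} applies to these two tests with $\sigma=\tau^*(\psi)>0$. To check this in the finite activity case, note that on $\{\sigma<\zeta\}$ the path $\psi e^{-\Delta t}$ reaches the boundary and crosses it at once, so that $\tau^\pm=\sigma$. A suitable mixture is a Bayes equalizer.

Otherwise we may assume by symmetry that $B$ is a maximizer, so $V'(B-)\ge0$. If $V'(B-)=0$, then $\delta=\delta^-(\beta)$ is a Bayes equalizer. Suppose that $V'(B-)>0$. Immediate acceptance of $H_1$ has $h=-b$, so it differs from $\delta$. As $\cF_0$ is trivial, $\tau^-(\beta)>0$ almost surely. Since \eqref{N} fails, Lemma \ref{lem:start} shows that $Z$ is compound Poisson.

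Let $E_T$ be the event that $Z$ has no jump in $[0,T]$. It has the same probability $p$ under both laws, because $L_T=1$ on it. On $E_T$ the test $\delta$ starts afresh at time $T$. Modify $\delta$ on $E_T$ by stopping at $T$ and accepting $H_1$. The new risk pair is
\[
(1-p)\,(R_0(\delta),R_1(\delta))+p\,(b,0).
\]
The new test is Bayes at $\beta$, and its value of $h$ is $(1-p)V'(B-)-pb$. This vanishes for a suitable $T$.\smallskip

(2) \emph{If \eqref{N} holds, no saddle point exists.} Suppose that $Z$ starts downward and $V'(B-)>0$. Then $B$ is the only maximizer of $V$. Let $\delta=(\tau,d)$ be any Bayes test at $B$. If $\tau=0$, then $d=1$ and $h(\delta)=-b$.

Otherwise $\tau>0$ almost surely. Put $\sigma_k=\tau\wedge(1/k)$. Almost surely $\Psi_{\sigma_k}<\beta$ for all large $k$. By \eqref{eq:cond} and Lemma \ref{lem:all}, the line $x\mapsto(1-x)r_0^{\sigma_k}+xr_1^{\sigma_k}$ then supports $V$ at a point to the left of $B$. Hence
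\[
r_1^{\sigma_k}-r_0^{\sigma_k}\ge V'(B-).
\]
By backward martingale convergence and the triviality of $\cF_0$, the left side tends to $h(\delta)$. So $h(\delta)\ge V'(B-)>0$. In neither case is $\delta$ an equalizer.\smallskip

(3) \emph{If $Z$ starts downward or upward, \eqref{N} holds for some costs.} Suppose that $Z$ starts downward. The test $(1,I(L_1>1))$ has error probabilities with sum $s<1$. For $a\ge b$ this gives $w(b/a)\le2+bs$. Fix $b$ with $2+bs<b$, so that $\alpha<\beta$ for all $a\ge b$.

Assume that there are Bayes equalizers $(\tau_a,d_a)$ along a sequence $a\to\infty$. Their prior odds lie in $[\alpha,\beta]$, and their common risk is $\vl<ab/(a+b)$. An equalizer that stops at time zero has risk $ab/(a+b)$, so $\tau_a>0$ almost surely. By Lemma \ref{lem:large}, $\tau_a\to0$ in $\PP_0$-probability, and hence $\PP_0(Z_{\tau_a}<0)\to1$. On this event $\Psi_{\tau_a}<\beta$, so $d_a=0$ by Lemma \ref{lem:all}. This contradicts $\EE_0(1-d_a)\to0$. By step (1), \eqref{N} holds for all large $a$.\smallskip

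(4) \emph{Unless $Z$ is compound Poisson, $V$ has only one maximizer.} Suppose that $V$ is constant near some $\pi\in(A,B)$. The Bayes test at $\pi$ is then an equalizer, and it is also Bayes at the odds $\psi e^{\pm2\varepsilon}$ for small $\varepsilon>0$. We take $2\varepsilon<\log(\beta/\alpha)$. By Lemma \ref{lem:all}, almost surely
\begin{equation}\label{eq:over}
e^{\pm2\varepsilon}\Psi_{\tau^*(\psi)}\notin(\alpha,\beta).
\end{equation}
Remove from $Z$ its jumps of absolute size greater than $\varepsilon$. What remains is a nonzero L\'evy process, independent of those jumps. So with positive probability $\tau^*(\psi)$ occurs before the first of them. In that event $\log\Psi_{\tau^*(\psi)}$ is within $\varepsilon$ of $[\log\alpha,\log\beta]$, which contradicts \eqref{eq:over}.\smallskip

(5) \emph{If $X$ has infinite activity, then $\vu=\vl$.} Let $\pi$ maximize $V$. By Proposition \ref{prop:pm}, some convex combination of the risk pairs of $\delta^\pm(\psi)$ equals $(\vl,\vl)$. Wait until time $\varepsilon>0$ and apply these two tests to $X_{\varepsilon+\cdot}-X_\varepsilon$. This adds $\varepsilon$ to each risk. Lemma \ref{lem:mix} with $\sigma=\varepsilon$ then gives a test with both risks equal to $\vl+\varepsilon$.\smallskip

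(6) \emph{If $X$ has finite activity, $\vu$ is attained.} Let $\zeta$ be the first jump time of $X$. The event $\{\zeta>t\}$ is an atom of $\cF_t$. Given $\tau$, let $T\in[0,\infty]$ be the infimum of those $t$ for which $\tau\le t$ almost surely on this atom. Then $\tau\wedge\zeta=T\wedge\zeta$ almost surely. We call $T$ the \emph{deadline} of $\tau$. Define
\begin{align}
K(\varphi)&=1+\varphi+\int w(\varphi\rho(x))\,\nu_0(dx),\nonumber\\
F(\pi,T)&=\frac1{1+\psi}\Big[\int_0^Te^{-\lambda_0s}K(\psi e^{-\Delta s})\,ds+e^{-\lambda_0T}g(\psi e^{-\Delta T})\Big],\label{eq:F}
\end{align}
where the last term is zero for $T=\infty$. With $e_i(T)=(1-e^{-\lambda_iT})/\lambda_i$, formula \eqref{eq:L} gives
\begin{equation}\label{eq:F2}
(1+\psi)F(\pi,T)=e_0(T)+\psi e_1(T)+\EE_0[w(\psi L_\zeta);\zeta\le T]+\EE_0[g(\psi L_T);\zeta>T].
\end{equation}
We have $w\le g$, so the integrand in \eqref{eq:F}, divided by $1+\psi$, is at most a constant times $e^{-\lambda_0s}+e^{-\lambda_1s}$. Hence $F$ extends continuously to $[0,1]\times[0,\infty]$, with $F(0,T)=e_0(T)$ and $F(1,T)=e_1(T)$. The function
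\[
m(T)=\max_{0\le\pi\le1}F(\pi,T)
\]
is therefore continuous on $[0,\infty]$, and $m(0)=ab/(a+b)$.

Apply \eqref{eq:cond} and \eqref{eq:tower} at the time $\zeta\wedge T$. This gives
\begin{equation}\label{eq:lower}
J(\pi;\delta)\ge F(\pi,T)\quad\text{for every test $\delta$ with deadline $T$.}
\end{equation}
For $0<\pi<1$, equality holds exactly when the test is Bayes from $\zeta\wedge T$ on $\{\zeta\le T\}$ and its decision at the deadline is optimal. In particular, $\vu\ge\min m$.

Let $\delta^\pm(\psi,T)$ stop at $T$ if $\zeta>T$, with the decision rule $d^\pm$, and otherwise follow $\delta^\pm(\Psi_\zeta)$ from time $\zeta$. These tests give equality in \eqref{eq:lower}, so $F(\cdot,T)$ is concave. The one-sided $\psi$-derivatives of the right side of \eqref{eq:F2} are
\[
e_1(T)+\EE_1[w'(\Psi_\zeta\pm);\zeta\le T]+\EE_1[g'(\Psi_T\pm);\zeta>T].
\]
By Proposition \ref{prop:pm} they equal $R_1(\delta^\pm(\psi,T))$. It follows that
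\begin{equation}\label{eq:hF}
h(\delta^\pm(\psi,T))=\partial_\pi^\pm F(\pi,T).
\end{equation}

Now let $T$ minimize $m$. Since $w$ and $g$ equal $a\varphi$ near zero and $b$ near infinity, \eqref{eq:F2} gives
\[
\partial_\pi^+F(0,T)=a+e_1(T)-e_0(T),\qquad\partial_\pi^-F(1,T)=e_1(T)-e_0(T)-b .
\]
If $\pi=0$ maximized $F(\cdot,T)$, we would have $m(T)=e_0(T)\ge a>m(0)$. If $\pi=1$ did, we would have $m(T)=e_1(T)\ge b>m(0)$. So every maximizer $\pi$ lies in $(0,1)$. By \eqref{eq:hF} and Lemma \ref{lem:mix} with $\sigma=\zeta\wedge T$, some mixture of $\delta^\pm(\psi,T)$ has both risks equal to $m(T)$. This test is minimax.\smallskip

Recall that a saddle point exists exactly when $\vu=\vl$ and $\vu$ is attained. Steps (1)--(6) thus prove our first main result.

\begin{theorem}\label{thm:levy}
Let $\PP_0\ne\PP_1$ be locally equivalent L\'evy laws, and let $a,b>0$.\smallskip

{\rm(1)} A saddle point exists if and only if \eqref{N} fails. The least favorable distribution is then unique, unless possibly $Z$ is compound Poisson.\smallskip

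{\rm(2)} A saddle point exists for every choice of $a,b$ if and only if $Z$ starts neither downward nor upward.\smallskip

{\rm(3)} If $X$ has finite activity, a minimax stopping time exists, and
\[
\vu=\min_{0\le T\le\infty}\ \max_{0\le\pi\le1}F(\pi,T).
\]
Moreover, $\vu>\vl$ if and only if \eqref{N} holds.\smallskip

{\rm(4)} If $X$ has infinite activity, then $\vu=\vl$. A minimax stopping time exists if and only if \eqref{N} fails.
\end{theorem}

\begin{remark}
If $Z$ has unbounded variation, it takes both signs at arbitrarily small times \cite[Theorem 47.1]{Sato}. A saddle point then always exists. If $Z$ has bounded variation, $Z_t/t$ tends to its drift as $t\downarrow0$ \cite[Theorem 43.20]{Sato}. A nonzero drift therefore rules out a saddle point for some costs. In particular, for compound Poisson observations a saddle point exists for all costs exactly when $\lambda_0=\lambda_1$. For a gamma process with L\'evy density $x^{-1}e^{-\theta_ix}$, $\theta_0\ne\theta_1$, we have $Z_t=t\log(\theta_1/\theta_0)-(\theta_1-\theta_0)X_t$. So for some costs there is no minimax stopping time.
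\end{remark}

For the rest of the paper we consider the Poisson case with $\Delta>1/a+1/b$. Here $Z$ starts downward, $\alpha<\beta$, and $K(\varphi)=1+\varphi+\lambda_0w(\rho\varphi)$ is continuous, concave and strictly increasing. By \cite[Lemma 3.5]{MW}, the constant of that paper is $\gamma^*=h(\delta^-(\beta))$, which equals $V'(B-)$. Put
\[
\eta=\min\{\varphi\ge b/a:K(\varphi)\ge\lambda_0b\},\qquad
\tau(\psi,T)=\begin{cases}T,&\zeta>T,\\ \inf\{t\ge\zeta:\psi L_t\notin(\alpha,\beta]\},&\zeta\le T.\end{cases}
\]

\begin{theorem}\label{thm:poisson}
In the Poisson case with $\Delta=\lambda_1-\lambda_0>1/a+1/b$,
\begin{equation}\label{eq:gamma}
\gamma^*=\frac{(1+\beta)^2}{\Delta\beta}-b .
\end{equation}

{\rm(1)} If $\gamma^*\le0$, there is exactly one saddle point, up to null sets. It is $(\pi,\tau^-(\psi))$, where $\pi$ maximizes $V$. We have $\alpha<\psi<\beta$ if $\gamma^*<0$, and $\psi=\beta$ if $\gamma^*=0$.\smallskip

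{\rm(2)} If $\gamma^*>0$, there is no saddle point, and $\vu>\vl=b/(1+\beta)$.\smallskip

{\rm(3)} In both cases the minimax stopping times are, up to null sets, exactly the times $\tau(\psi,T)$ for which $T$ minimizes $m$ and $\pi$ maximizes $F(\cdot,T)$. Every such $T$ is finite. If $T>0$, the maximizer can be chosen so that
\begin{equation}\label{eq:two}
\psi e^{-\Delta T}\in\{\alpha,\eta\}.
\end{equation}
\end{theorem}

\begin{proof}
For $\psi\in(\alpha,\beta)$, the time $\tau^*(\psi)$ has deadline $T=\Delta^{-1}\log(\psi/\alpha)$, and $V(\pi)=F(\pi,T)$. This identity can be written as
\[
e^{\lambda_0T}w(\alpha e^{\Delta T})=a\alpha+\int_0^Te^{\lambda_0s}K(\alpha e^{\Delta s})\,ds .
\]
Differentiating it gives the free-boundary equation of \cite{PS00},
\begin{equation}\label{eq:ode}
\Delta\psi w'(\psi)+\lambda_0w(\psi)=K(\psi),\qquad\alpha<\psi<\beta .
\end{equation}
Since $w(\beta)=w(\rho\beta)=b$, we get $w'(\beta-)=(1+\beta)/(\Delta\beta)$. Proposition \ref{prop:pm} now gives \eqref{eq:gamma}. Also $\tau^+(\alpha)=0$, so $w'(\alpha+)=V'(A+)=a$, and \eqref{eq:ode} gives $K(\alpha)=\lambda_1a\alpha$. For $q\in[0,1]$ put
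\[
k_q(\varphi)=K(\varphi)-q\lambda_0b-(1-q)\lambda_1a\varphi .
\]
The function $k_0$ is concave, with $k_0(0)=1$ and $k_0(\alpha)=0$. So it is positive below $\alpha$ and negative above $\alpha$.

We next identify the Bayes continuations. The process $\Psi$ strictly decreases between jumps. Its value at each jump time has an atomless law, so almost surely no jump lands on $\beta$. Together with Lemma \ref{lem:all}, this shows that if a test is Bayes from $\sigma$, and if $\Psi_\sigma\ne\beta$ or $\tau>\sigma$, then
\begin{equation}\label{eq:unique}
\tau=\inf\{t\ge\sigma:\Psi_t\notin(\alpha,\beta]\}.
\end{equation}

(1) and (2). Condition \eqref{N} now reads $\gamma^*>0$. Theorem \ref{thm:levy} gives the existence statements and the uniqueness of $\pi$. The signs of $V'(A+)$ and $V'(B-)$ locate $\pi$. A Bayes equalizer has $\tau>0$, because $\vl<ab/(a+b)$. So its stopping time is determined by \eqref{eq:unique}.

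(3) Let $\delta$ be a minimax test with deadline $T$, and let $\pi$ be any maximizer of $F(\cdot,T)$. Then
\[
\vu\le m(T)=F(\pi,T)\le J(\pi;\delta)\le\vu .
\]
So $T$ minimizes $m$, and $0<\pi<1$ by step (6). It also follows that $\delta$ is an equalizer and gives equality in \eqref{eq:lower}. By \eqref{eq:unique}, its stopping time is $\tau(\psi,T)$. Conversely, step (6) constructs a minimax test for each minimizing deadline. This proves the characterization.

To see that $T$ is finite, let $0\le\pi<1$, and let $t$ satisfy $\psi e^{-\Delta t}<\alpha$. Then
\[
F(\pi,\infty)-F(\pi,t)=(1-\pi)\int_t^\infty e^{-\lambda_0s}k_0(\psi e^{-\Delta s})\,ds>0 .
\]
For $\pi\ge1-\varepsilon$, with $\varepsilon$ small, and for all $t$, formula \eqref{eq:F2} gives
\[
F(\pi,t)\le1/\lambda_1+\varepsilon(b+1/\lambda_0)<1/\lambda_0=F(0,\infty).
\]
Hence $m(t)<m(\infty)$ for large $t$.

It remains to prove \eqref{eq:two}. Let $T>0$, and let $q$ be the decision of $\delta$ on the atom $\{\zeta>T\}$. Define
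\[
\Phi(\pi,q,T)=(1-\pi)\int_0^Te^{-\lambda_0s}K(\psi e^{-\Delta s})\,ds+qb(1-\pi)e^{-\lambda_0T}+(1-q)a\pi e^{-\lambda_1T},
\]
extended continuously to $\pi=1$. Then $F=\min_q\Phi$. As in \eqref{eq:lower}, $\Phi(\pi,q,T)\le J(\pi;\delta)\le\vu$ for all $\pi$. So $(q,T)$ minimizes $\max_\pi\Phi$, and the minimum is $\vu$. Let $M$ be the compact interval of maximizers of the concave function $\Phi(\cdot,q,T)$. The gradient in $(q,T)$ is
\[
\nabla\Phi=(1-\pi)e^{-\lambda_0T}\big(b-a\varphi,\ k_q(\varphi)\big),\qquad\varphi=\psi e^{-\Delta T},
\]
and it is jointly continuous up to $\pi=1$. By Danskin's theorem \cite{Dan}, the derivative of $\max_\pi\Phi$ in a direction $u$ is $\max_{\pi\in M}\nabla\Phi\cdot u$. This is nonnegative for every $u$ in $Q=[-q,1-q]\times[-1,1]$.

We claim that $\nabla\Phi$ is affine in $\pi$ on $M$. Up to an affine term, $\Phi(\cdot,q,T)$ is the integral over $s\in[0,T]$ of the concave functions $\pi\mapsto\lambda_0e^{-\lambda_0s}(1-\pi)w(\rho\psi e^{-\Delta s})$. Since $\Phi(\cdot,q,T)$ is constant on $M$, almost all of these functions are affine there. By continuity so is the one with $s=T$, which proves the claim.

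The minimax theorem now gives a single $\pi\in M$ with $\nabla\Phi\cdot u\ge0$ for all $u\in Q$. For this $\pi$, the value $q$ minimizes $\Phi(\pi,\cdot,T)$. Hence $F(\pi,T)=\vu$, so $\pi$ maximizes $F(\cdot,T)$ and lies in $(0,1)$. Moreover, $k_q(\varphi)=0$. There are three cases.
\begin{itemize}
\item If $\varphi<b/a$, then $q=0$, and so $\varphi=\alpha$.
\item If $\varphi>b/a$, then $q=1$ and $K(\varphi)=\lambda_0b$, and so $\varphi=\eta$.
\item If $\varphi=b/a$, then $K(\varphi)=q\lambda_0b+(1-q)\lambda_1b\ge\lambda_0b$, and again $\varphi=\eta$.
\end{itemize}
This proves \eqref{eq:two}.
\end{proof}

Formula \eqref{eq:gamma} shows how the existence of a saddle point depends on the costs. We may assume $b\Delta>1$, since otherwise $\alpha=\beta$ for all $a$.

\begin{corollary}\label{cor:phase}
Fix $\lambda_0,\lambda_1,b$ with $b\Delta>1$, and put $a_0=b/(b\Delta-1)$. The set of $a>0$ for which a saddle point exists is $(0,a_0]$ if $b\Delta<4$. If $b\Delta\ge4$, it is $(0,a_0]\cup[a_1,a_2]$ for some $a_0<a_1\le a_2<\infty$.
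\end{corollary}

\begin{proof}
For $a\le a_0$ we have $\alpha=\beta$. For $a>a_0$, a saddle point exists exactly when $(1+\beta)^2\le b\Delta\beta$. This is impossible if $b\Delta<4$. If $b\Delta\ge4$, it says that $\beta$ lies in a certain nonempty compact subinterval of $(0,b\Delta-1)$. Since $\beta(a_0)=b\Delta-1$, it suffices to show that $\beta(a)$ is continuous, is nonincreasing, and tends to zero.

By definition, $\beta$ is the supremum of $(b-R_0)/R_1$ over tests with $R_0<b$. The risk $R_0$ does not involve $a$. So $\beta(a)$ is nonincreasing and $a\beta(a)$ is nondecreasing, which implies continuity. Next, the event $\{\sup_tL_t\le1\}$ has $\PP_0$-probability $p\ge e^{-\lambda_0}(1-e^{-\Delta})$. This follows by conditioning on $\zeta>1$ and using the maximal inequality. On that event $\tau^-(\beta)\ge\Delta^{-1}\log(\beta/\alpha)$. Since $\EE_0\tau^-(\beta)\le b$ and $\alpha\le b/a$, we obtain $\beta\le(b/a)e^{b\Delta/p}$, which tends to zero.
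\end{proof}

The condition $\Delta>1/a+1/b$ is equivalent to $(a\Delta-1)(b\Delta-1)>1$. Just above this threshold the solution is elementary.

\begin{corollary}\label{cor:closed}
Suppose that $1<(a\Delta-1)(b\Delta-1)\le\lambda_1/\lambda_0$. Let $T_0>0$ be the unique solution of
\begin{equation}\label{eq:T0}
\Big(b+\frac1{\lambda_0}\Big)(1-e^{-\lambda_0T})=\frac1{\lambda_1}+\Big(a-\frac1{\lambda_1}\Big)e^{-\lambda_1T},
\end{equation}
and let $v_0$ be the common value of the two sides. Then $\vu=\min\{ab/(a+b),\,v_0\}$. The first value is attained by $\tau=0$, and the second by $\tau=\zeta\wedge T_0$.
\end{corollary}

\begin{proof}
The left side of \eqref{eq:T0} increases from $0$ to $b+1/\lambda_0$, and the right side decreases from $a$ to $1/\lambda_1$. So $T_0$ is well defined.

From $\lambda_1a\alpha=K(\alpha)\ge1+\alpha+\lambda_0a\alpha$ we get $\alpha\ge1/(a\Delta-1)$. From $\beta w'(\beta-)\le w(\beta)=b$ we get $\beta\le b\Delta-1$. Hence $\rho\alpha\ge\beta$. By \eqref{eq:two}, a minimax test with deadline $T>0$ therefore stops at $\zeta\wedge T$, and accepts $H_1$ if $\zeta\le T$. If $q$ is its decision at the deadline, its risks are
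\[
R_0=(b+1/\lambda_0)(1-e^{-\lambda_0T})+bqe^{-\lambda_0T},\qquad R_1=e_1(T)+a(1-q)e^{-\lambda_1T}.
\]
Both equal $\vu<b$, so $q\ne1$.

Suppose that $0<q<1$. Then the risks can also be equalized at all nearby deadlines. Eliminating $q$, we find that their common value is $G(T)=N(T)/D(T)$, where
\[
N=ab+a(b+1/\lambda_0)(e^{\lambda_0T}-1)+b(e^{\lambda_1T}-1)/\lambda_1,\qquad D=ae^{\lambda_0T}+be^{\lambda_1T}.
\]
The function $G$ has a local minimum at $T$. But $G'=0$ gives
\[
DG''=N''-GD''=-\Delta a\lambda_0(b+1/\lambda_0-G)e^{\lambda_0T}<0,
\]
a contradiction. So $q=0$ and $T=T_0$. Both values in the statement are common risks of actual tests, and the result follows.
\end{proof}

In general, the Poisson problem can be solved numerically as follows. (1) Compute $\alpha$, $\beta$ and $w$ as in \cite{PS00}. (2) Read off $\gamma^*$ from \eqref{eq:gamma}. (3) If $\gamma^*\le0$, maximize $V$ and use $\tau^-(\psi)$. (4) If $\gamma^*>0$, minimize $m$ and use $\tau(\psi,T)$. By \eqref{eq:two}, the last search can be confined to $T=0$ and two curves in the $(\psi,T)$-plane.

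\section{Illustrative Example}\label{sec:ill}

We show that the second alternative in \eqref{eq:two} occurs. In the resulting rule, the absence of arrivals leads to accepting the \emph{larger} intensity.

Fix $\lambda_1>\lambda_0$. Choose a test of fixed duration $t$ whose error probabilities satisfy $\varepsilon_0+\rho\varepsilon_1\le1/2$. For $a\ge b$ it gives
\[
K(b/a)\le2+\lambda_0\big[(1+\rho)t+b/2\big].
\]
Fix $b>2/\Delta$ so large that the right side is less than $\lambda_0b$. Then $\eta>b/a$ for all $a\ge b$.

(1) Stopping at once is not minimax. Consider the test with a small deadline $T$ and deadline decision $q$ that runs $\delta^-(\rho b/a)$ after the first arrival. At $T=0$ we have $h=a(1-q)-bq$, so for small $T$ some $q\in(0,1)$ makes the test an equalizer. Uniformly in $q$,
\[
R_0+(b/a)R_1=b+Tk_q(b/a)+o(T),\qquad k_q(b/a)\le K(b/a)-\lambda_0b<0.
\]
For small $T$ the common risk is therefore less than $ab/(a+b)$.

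(2) Now take any minimax test, with deadline $T>0$ and deadline decision $q$. By Lemma \ref{lem:large}, $e_0(T)\to0$ and $(1-q)e^{-\lambda_0T}\to0$ as $a\to\infty$. So $q>0$ for large $a$. The three cases at the end of the proof of Theorem \ref{thm:poisson} then give $\psi e^{-\Delta T}=\eta$ and $q=1$. If nothing arrives by time $T$, the test accepts $H_1$.

(3) With positive probability the test continues after the first arrival. Otherwise $\Psi_\zeta>\eta>b/a$ on $\{\zeta\le T\}$ would force $d\equiv1$ and $R_0>b$. When the test continues, $\Psi$ may drift down through $\eta$ to $\alpha$ with no further jump. So $L$ is stopped at the level $e^{-\Delta T}$ on one event of positive probability, and passes through that level without stopping on another.

Hence, for large $a$, no minimax stopping time is the exit time of $L$ from an interval. The first arrival plays the role of the coin that decides whether to run a test at all.

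\section{Numerical Example}\label{sec:num}

Take $\lambda_0=1$ and $\lambda_1=5$, as in \cite{PS00,MW}. For $a=b=2$, a saddle point is found in \cite{MW}. We take $a=b=3/4$ instead. Then $b\Delta=3$, and by Corollary \ref{cor:phase} there is no saddle point. Since $(a\Delta-1)(b\Delta-1)=4\le5$, Corollary \ref{cor:closed} applies.

Here $w(\rho\varphi)=b$ for $\varphi\ge\alpha$, so $K(\alpha)=\lambda_1a\alpha$ gives $\alpha=7/11$. By \eqref{eq:F}, $\beta=\alpha u^{-4}$, where $u$ solves $1-\frac75u+\frac7{55}u^{-4}=0$. This yields
\[
\beta\approx1.102,\qquad\gamma^*\approx0.252,\qquad\vl\approx0.3568 .
\]
With $x=e^{-T}$, equation \eqref{eq:T0} becomes $11x^5+35x=31$. Hence
\[
T_0\approx0.2365,\qquad\vu=v_0\approx0.3686<0.375=\frac{ab}{a+b}.
\]
The minimax stopping time is $\zeta\wedge T_0$, and the duality gap is about $0.012$.

For $a=b=3/5$ the same corollary gives $v_0>0.3=ab/(a+b)$. Stopping at once is then minimax, although it is not Bayes for the prior $1/2$.

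\section{Concluding remarks}\label{sec:con}

For locally equivalent L\'evy laws, we have determined when the minimax sequential testing problem has a saddle point, when it has a duality gap, and when its value is attained. In the Poisson case we have described all minimax stopping times. The gap arises because stopping times are not randomized: by Proposition \ref{prop:pm}, a single coin toss at time zero between $\delta^-$ and $\delta^+$ would always achieve $\vl$. So $\vu-\vl$ is exactly the cost of doing without that coin. Our arguments use the fact that the prior is one-dimensional, and we have not considered three or more hypotheses.

\end{document}
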